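\documentclass[final]{siamltex}

\usepackage{amsfonts, amsmath, amssymb}

\newtheorem{remark}{Remark}

\title{\sc A Short Proof of the Spectral Bound for Block Triangular Preconditioning of Positive Definite Stochastic Galerkin Matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Zheng, Lin, and Xu proved that a symmetric positive definite stochastic Galerkin matrix, preconditioned by the lower triangular part of its $2\times2$ block form with exact block solves, has all its eigenvalues in $(0,1]$. In this paper we give a direct proof. Every eigenvalue other than $1$ is written as $\alpha/(\alpha+\beta)$, where $\alpha>0$ and $\beta\geq0$ are two energies of the eigenvector. This shows at once that the eigenvalue is real, positive, and at most $1$. The proof uses no Schur complement, projection, or auxiliary eigenvalue problem, and it applies to every symmetric positive definite matrix.
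\end{abstract}

\section{Introduction}

The stochastic Galerkin method \cite{ghanem-spanos} turns an elliptic equation with a random coefficient into one large linear system, which is usually solved by a preconditioned Krylov subspace method. Eigenvalue bounds for the mean-based block diagonal preconditioner were obtained in \cite{powell-elman}. In \cite{zlx}, Zheng, Lin, and Xu separate the stochastic modes of highest degree from the others and precondition the Galerkin matrix $A$ by its block lower triangular part $B_T$. Their main result \cite[Theorem 5.3]{zlx} is that
\begin{equation}
\sigma(AB_T^{-1})\subset(0,1]
\label{main-bound}
\end{equation}
when $A$ is symmetric positive definite (SPD). A later version of that work is \cite{wzclx}; all our references to their statements and proofs are to \cite{zlx}.

Since $B_T$ is nonsymmetric, part of the assertion is that the spectrum is real. We know three ways to prove (\ref{main-bound}), and each first relates $AB_T^{-1}$ to a different, symmetric problem. The proof in \cite{zlx} quotes a reduction to a Schur complement pencil from \cite{simoncini} (see also \cite{ssr}). It then uses the positive definiteness of the Schur complement for the lower bound and a second Rayleigh quotient for the upper bound. In the theory of subspace corrections \cite{xu}, one identifies $I-B_T^{-1}A$ with a product of two $A$-orthogonal projections. One then shows that this product has the eigenvalues of its symmetrization, which is a nonnegative self-adjoint contraction, and excludes the eigenvalue $1$. In Young's theory \cite{young}, one shows that the nonzero eigenvalues of $I-B_T^{-1}A$ are squares of eigenvalues of the block Jacobi iteration, and then that the latter are real and lie in $(-1,1)$.

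In this work, we omit the reduction and evaluate the quotient $v^*Av/v^*B_Tv$ at an eigenvector. One substitution makes (\ref{main-bound}) visible. No inverse of a block is formed, and no spectral theorem or other result is quoted.

Both ingredients have precedents. A block row shared by the matrix and the preconditioner forces a constraint on the eigenvectors with eigenvalue different from $1$. This is familiar from constraint preconditioning \cite{kgw}, and it is used in the proof of \cite[Theorem 5.4]{zlx} to eliminate one block of unknowns. Testing a nonsymmetric pencil with a complex eigenvector is the textbook way to prove convergence of the Gauss-Seidel method \cite[Section 10.1]{gvl}, where it gives $|1-\mu|<1$ for each eigenvalue $\mu$. It is also used for saddle point problems, for example in \cite[Theorem 2.4]{glr}. Our contribution is to insert the constraint into the quotient, without eliminating any unknowns. We have not seen (\ref{main-bound}) proved in this way, although so elementary an argument may have been noticed before.

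The paper is organized as follows. Section \ref{sec: model} fixes the model problem and its discretization, and Section \ref{sec: preconditioner} defines the preconditioner. In Section \ref{sec: convergence} we prove (\ref{main-bound}). We then deduce from the same formula the lower bound of \cite{zlx} for polynomial degree one and, for uniformly positive and bounded coefficients, a standard lower bound for every degree.

\section{Model problem and stochastic Galerkin discretization}
\label{sec: model}

Let $\mathcal O\subset\mathbb R^d$ be a bounded domain. The model problem is
$$
-\nabla\cdot(a_m(x,\xi)\nabla u(x,\xi))=f(x)\;\text{ in }\mathcal O,\qquad u=0\;\text{ on }\partial\mathcal O,
$$
with a truncated Karhunen-Lo\`eve expansion as coefficient,
$$
a_m(x,\xi)=\bar a(x)+\sum_{k=1}^m\sqrt{\lambda_k}\,b_k(x)\,\xi_k .
$$
Here $\bar a,b_k\in L^\infty(\mathcal O)$, and $\bar a$ has a positive lower bound. The random variables $\xi_k$ are centered and uncorrelated, have finite moments, and have joint density $\rho$ on $\Gamma\subset\mathbb R^m$. We write $\langle g\rangle=\int_\Gamma\int_{\mathcal O}g\,\rho\,\mathrm dx\,\mathrm d\xi$.

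Let $X_h\subset H_0^1(\mathcal O)$ be a finite element space, and let $\Xi_p$ be the space of polynomials in $\xi$ of total degree at most $p$, where $p\geq1$. The Galerkin matrix $A$ represents the form
$$
\mathcal B(u,w)=\langle a_m\nabla u\cdot\nabla w\rangle
$$
on $X_h\otimes\Xi_p$. The basis is the product of a finite element basis and a basis of $L^2_\rho$-orthonormal polynomials, ordered by degree.

As in \cite{zlx}, we assume throughout that $A$ is SPD, and we put $\|u\|_a^2=\mathcal B(u,u)$. A sufficient condition is that
\begin{equation}
0<a_{\min}\leq a_m(x,\xi)\leq a_{\max}<\infty\quad\text{almost everywhere}.
\label{ellipticity}
\end{equation}

\section{Block triangular preconditioner}
\label{sec: preconditioner}

Let $\Xi_p^\circ$ be the $L^2_\rho$-orthogonal complement of $\Xi_{p-1}$ in $\Xi_p$. The spaces $X_h\otimes\Xi_{p-1}$ and $X_h\otimes\Xi_p^\circ$ partition the Galerkin matrix and define the preconditioner:
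\begin{equation}
A=\left[\begin{array}{cc}\hat A&W^T\\ W&D\end{array}\right],\qquad
B_T=\left[\begin{array}{cc}\hat A&0\\ W&D\end{array}\right].
\label{blocks}
\end{equation}
The blocks $\hat A$ and $D$ are principal submatrices of $A$. Hence they are SPD, and $B_T$ is invertible. A number $\mu\in\mathbb C$ is an eigenvalue of $AB_T^{-1}$ exactly when $Av=\mu B_Tv$ for some complex vector $v\neq0$. We write $v^*$ for the conjugate transpose.

\section{Convergence analysis}
\label{sec: convergence}

The main result needs nothing from Section \ref{sec: model} except positive definiteness.

\begin{theorem}
\label{thm-main}
Let $A$ be any real SPD matrix, and let $B_T$ be its block lower triangular part as in (\ref{blocks}). Then
$$
\sigma(AB_T^{-1})\subset(0,1].
$$
\end{theorem}

\begin{proof}
Let $Av=\mu B_Tv$ with $v=[v_1;v_2]\neq0$ and $\mu\neq1$. The second block row reads $(1-\mu)(Wv_1+Dv_2)=0$, so $Wv_1=-Dv_2$. Hence
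$$
v^*B_Tv=v^*Av-(Wv_1)^*v_2=v^*Av+v_2^*Dv_2 .
$$
Since $v^*Av>0$ and $v_2^*Dv_2\geq0$, we conclude that
\begin{equation}
\mu=\frac{v^*Av}{v^*B_Tv}=\frac{v^*Av}{v^*Av+v_2^*Dv_2}\in(0,1].
\label{formula}
\end{equation}
\end{proof}

\begin{remark}
Suppose that $\hat A$ is replaced in $B_T$ by a symmetric matrix $\tilde A$ with $\tilde A-\hat A$ positive semidefinite, while $D$ is kept exact. The denominator in (\ref{formula}) only gains the term $v_1^*(\tilde A-\hat A)v_1\geq0$, so the conclusion still holds.
\end{remark}

This completes the proof of (\ref{main-bound}). For completeness, we show that (\ref{formula}) also gives lower bounds. Part (i) below contains the estimate proved in \cite[Theorem 5.4]{zlx}. Part (ii) is the classical bound by the strengthened Cauchy-Schwarz constant \cite[Chapter 9]{axelsson}, combined with Wielandt's inequality, and we do not claim it as new. Bounds adapted to particular polynomial families can be found in \cite{pultarova, kubinova-pultarova}.

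\begin{theorem}
\label{thm-lower}
Let $A$ be the SPD Galerkin matrix of Section \ref{sec: model}, and let $\mu\in\sigma(AB_T^{-1})$.
\begin{itemize}
\item[(i)] Let $p=1$. Assume, as in the proof of \cite[Theorem 5.4]{zlx}, that the $\xi_k$ have a common variance $c$ and that $D=I\otimes K_0$, where $K_0$ is the stiffness matrix of $\bar a$. (The last condition holds if the $\xi_k$ are independent and symmetric.) Then
$$
\mu\geq1-c\,\Big\|\sum_{k=1}^m\frac{\lambda_kb_k^2}{\bar a^2}\Big\|_\infty .
$$
In particular, $\mu\geq1-c\sum_{k=1}^m\lambda_k\|b_k\|_\infty^2/\bar a^2$ if $\bar a$ is constant.
\item[(ii)] If (\ref{ellipticity}) holds, then for every $p\geq1$,
$$
\mu\geq1-\tau^2,\qquad \tau=\frac{a_{\max}-a_{\min}}{a_{\max}+a_{\min}} .
$$
\end{itemize}
\end{theorem}

\begin{proof}
We may assume $\mu\neq1$. Since $\mu$ is real, we may take $v$ real in the proof of Theorem \ref{thm-main}. Let $u_1\in X_h\otimes\Xi_{p-1}$ and $u_2\in X_h\otimes\Xi_p^\circ$ have coefficient vectors $v_1$ and $v_2$. From $Wv_1=-Dv_2$ we get $v^TB_Tv=v_1^T\hat Av_1=\|u_1\|_a^2$ and $\|u_2\|_a^2=-\mathcal B(u_1,u_2)$. Thus (\ref{formula}) gives
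$$
1-\mu=\frac{\|u_2\|_a^2}{\|u_1\|_a^2},
$$
and in particular $u_2\neq0$. Moreover, $\langle g\nabla u_1\cdot\nabla u_2\rangle=0$ for every bounded function $g$ of $x$ alone, because $\Xi_{p-1}\perp\Xi_p^\circ$. Therefore
\begin{equation}
\|u_2\|_a^2=\langle(g-a_m)\nabla u_1\cdot\nabla u_2\rangle .
\label{shift}
\end{equation}

For (i), take $g=\bar a$. The function $u_1$ does not depend on $\xi$, so $\|u_1\|_a^2=\langle\bar a|\nabla u_1|^2\rangle$. The assumption on $D$ gives $\|u_2\|_a^2=\langle\bar a|\nabla u_2|^2\rangle$. The mean of $(a_m-\bar a)^2$ with respect to $\xi$ is $c\sum_k\lambda_kb_k^2$. Applying the Cauchy-Schwarz inequality to (\ref{shift}) and cancelling $\|u_2\|_a$, we obtain
$$
\|u_2\|_a^2\leq\Big\langle\frac{(a_m-\bar a)^2}{\bar a}\,|\nabla u_1|^2\Big\rangle
\leq c\,\Big\|\sum_{k=1}^m\frac{\lambda_kb_k^2}{\bar a^2}\Big\|_\infty\|u_1\|_a^2 .
$$

For (ii), take $g=2a_{\min}a_{\max}/(a_{\min}+a_{\max})$. Then $g/a_m\in[1-\tau,1+\tau]$, that is, $|g-a_m|\leq\tau a_m$. By (\ref{shift}) and the Cauchy-Schwarz inequality, $\|u_2\|_a\leq\tau\|u_1\|_a$.
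\end{proof}

\begin{remark}
The bound for $p=1$ is stated in \cite{zlx} with a strict inequality, while the proof there ends with $\geq$. With the constant $c$ of that proof, which is the variance used above, equality can occur. Indeed, if $m=1$ and $\bar a$, $b_1$ are constant, then $\hat A=D=K_0$ and $W=\kappa K_0$ with $\kappa^2=c\lambda_1b_1^2/\bar a^2$, so that $\sigma(AB_T^{-1})=\{1,1-\kappa^2\}$. For a nonzero random part, the strict inequality holds with any larger constant.
\end{remark}

\section{Conclusions}

For an SPD matrix, the inclusion $\sigma(AB_T^{-1})\subset(0,1]$ follows from the single formula (\ref{formula}). The formula rests only on the fact that $A$ and $B_T$ have the same second block row. Under the assumptions of Theorem \ref{thm-lower}, one application of the Cauchy-Schwarz inequality turns it into a lower bound that does not depend on the mesh.

\end{document}
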